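# Flexible Products in Approximate Linear Programming: A Counterexample and a Short Proof of Integrality without Odd Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

The affine approximate linear program (ALP) of network revenue management coincides with a compact reduction if the relaxation of its pricing problem is integral. The main theorem of Sayah (2015) asserts integrality whenever all multi-mode products are flexible products with discounted fares. We show that this theorem is false, so no proof of it at full strength exists. An instance with three resources satisfies its hypotheses, yet the ALP has value 17 and the reduction has value 18. We then give a short, self-contained proof of a corrected statement: integrality, and with it equality of the two bounds, holds if a graph formed by the products and blocks of resources has no odd cycle. If every multi-mode product is flexible and has two modes, this condition is also necessary for the relaxed pricing problem to have an integral optimum for all request probabilities and bid prices, in any period after the first.

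*Key words:* affine approximation, network revenue management, flexible products, integral polytopes

## 1. Introduction and Literature Review

A company that sells limited capacity on a network must decide which requests to accept as they arrive. The dynamic program for this task is too large to solve, and upper bounds on its value are used to derive and assess control policies. Adelman (2007) obtained such a bound from an affine approximation of the value function. The resulting ALP is exponentially large and can be solved by column generation. When each product uses a fixed bundle of resources, Tong and Topaloglu (2014) showed that the pricing problem can be solved as a network flow problem and that the ALP has an equivalent compact reduction. Vossen and Zhang (2015) gave another proof of the equivalence and extended it to other settings.

Sayah (2015) allows a product to have several bundles, called modes, among which the seller chooses. He observes that the pricing problem can then have an integrality gap. His main theorem (Theorem 1 of that paper) states that the gap disappears for the flexible products of Gallego and Phillips (2004), provided that their fares are discounted. He concludes that the ALP and the reduction agree on this class.

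Our aim was a simpler proof of that theorem. This aim cannot be met, because both the theorem and the conclusion drawn from it are false. We prove the following instead.

1. Both statements fail in a small instance, and the first fails at bid prices that are optimal for the ALP (Theorem 1).
2. Both statements hold if the *block graph* of the network has no odd cycle (Theorem 2). The proof is one exchange argument and uses no earlier integrality result.
3. If all multi-mode products are flexible, an odd cycle produces a fractional vertex in every period after the first. If the products on the cycle have two modes each, suitable probabilities and bid prices make every optimal solution fractional (Theorem 3).

The closest polyhedral work is that of Baïou and Barahona (2006), who characterize integrality of an uncapacitated facility location polytope by excluding certain odd cycles. When each mode is a single resource, the pricing problem is a facility location problem, and our condition is of their type. For unit capacities, integrality of the basic pricing polytope under our condition can also be derived from the theory of balanced matrices (Berge, 1972). Our direct proof combines two known ideas: rounding all variables at a common threshold (see Bertsimas *et al.*, 1999), and rebalancing two colour classes at a time (de Werra, 1971). What we add is the counterexample, the condition for multi-resource modes, and the short argument.

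Section 2 fixes the model, and Section 3 describes the two bounds. Section 4 contains the counterexample. Section 5 proves the corrected theorem and its converse, and Section 6 concludes.

## 2. Problem Formulation

Each resource $i\in\mathcal I$ has an integer capacity $c_i\ge1$. A mode $o$ consumes one unit of every resource in a nonempty set $\mathcal I_o$. Product $j$ has a fare $f_j>0$ and a nonempty set of modes $\mathcal M_j$. In period $t\in\{1,\dots,\tau\}$ it is requested with probability $p_{jt}$, where $\sum_jp_{jt}\le1$. We write $o_h$ for the only mode of a single-mode product $h$, and abbreviate $u_{ho_h}$ to $u_h$.

Let $P_t$ be the polytope of all $(x,u)$ with

$$u_{jo}\le x_i\qquad\forall j,\ o\in\mathcal M_j,\ i\in\mathcal I_o,\tag{1a}$$

$$\sum_{o\in\mathcal M_j}u_{jo}\le1\qquad\forall j,\tag{1b}$$

$$\mathbb 1_{\{t=1\}}\,c\le x\le c,\qquad0\le u\le1.\tag{1c}$$

Its integer points form the set $S_t$ of feasible state-action pairs. Here $x$ is the remaining capacity, and $u_{jo}=1$ means that a request for $j$ would be accepted and served in mode $o$.

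## 3. Approximate Linear Programming Bounds

### 3.1. The ALP and the Reduction

Consider the problem

$$\max\ \sum_t\sum_{(j,o)}p_{jt}f_jq_{jot}\quad\text{s.t.}\quad y_1=c,\quad y_{i,t+1}=y_{it}-\sum_{(j,o):\,i\in\mathcal I_o}p_{jt}q_{jot}\quad\forall i,\ t<\tau.\tag{2}$$

The *reduction* adds the constraints $(y_t,q_t)\in P_t$, and its value is $V^{\rm AFR}$. The affine *ALP*, in its column form, chooses a probability distribution on each $S_t$ and evaluates (2) at the means. Its value $V^{\rm AF}$ is therefore obtained by adding $(y_t,q_t)\in\operatorname{conv}S_t$ instead. Hence

$$V^{\rm AF}\le V^{\rm AFR},\quad\text{with equality if every }P_t\text{ has only integral vertices.}\tag{3}$$

As in Adelman (2007) and in Sayah's computations, the column weights sum to one in each period. Sayah's Lemma 1 states that this normalization can be dropped, but it cannot. Take one resource of capacity 3 and one product of fare 1, requested with certainty in each of two periods. Weight 1 on $(x,u)=(3,1)$ in period 1 and weight 2 on $(1,1)$ in period 2 satisfy flow balance and earn 3, while $V^{\rm AFR}=2$. Thus the unnormalized program already differs from the reduction without any multi-mode products.

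### 3.2. The Pricing Problem

Given bid prices $\vartheta_{it}$, with $\vartheta_{i,\tau+1}=0$, the pricing problem of period $t$ maximizes

$$g_t(x,u)=\sum_{(j,o)}p_{jt}\Big(f_j-\sum_{i\in\mathcal I_o}\vartheta_{i,t+1}\Big)u_{jo}-\sum_i(\vartheta_{it}-\vartheta_{i,t+1})x_i$$

over $S_t$. By telescoping, the revenue of any $(y,q)$ that satisfies the constraints in (2) equals $\sum_ic_i\vartheta_{i1}+\sum_tg_t(y_t,q_t)$. Therefore

$$V^{\rm AF}\le\sum_ic_i\vartheta_{i1}+\sum_t\max_{S_t}g_t.\tag{4}$$

The optimal bid prices of the ALP are those for which (4) is an equality.

## 4. The Impact of Product Design

### 4.1. The Claim for Flexible Products

The mode sets are *nested* if every mode of a multi-mode product is also the mode of some single-mode product. The multi-mode products are then called *flexible*. The fare of a flexible product $l$ is *discounted* if $f_l\le f_h$ for all single-mode products $h$ with $o_h\in\mathcal M_l$.

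Let $Q_t$ be the set of points of $P_t$ that also satisfy

$$u_{lo}\le u_h\qquad\text{for all multi-mode }l,\ o\in\mathcal M_l,\text{ and single-mode }h\text{ with }o_h=o.\tag{5}$$

For nested mode sets, $P_t$ and $Q_t$ are the feasible regions of the linear programs that Sayah calls (AFP-L) and (AFP2-L). His formulation of the latter omits (1a) for flexible products, where it follows from (5).

**Claim** (Sayah, 2015, Theorem 1). *For nested mode sets and discounted fares, the maximum of $g_t$ over $Q_t$ is attained at an integer point.*

### 4.2. A Counterexample

The example uses the triangle from Sayah's own Example 1, which has no single-mode products. Adding such products makes the mode sets nested but leaves the gap in place.

**Example 1.** There are three resources of capacity 1 and three modes $\{1\},\{2\},\{3\}$. Each mode $\{i\}$ has a single-mode product $h_i$ with fare 8. Each of the three pairs of modes has a flexible product with fare 6.

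There are four periods. In period $t\le3$, product $h_t$ is requested with probability $1/2$, and no other product is requested. In period 4, each flexible product is requested with probability $1/3$. The bid prices are $\vartheta_{it}=2$ for all $i$ and all $t\le4$.

**Theorem 1.** *Example 1 has nested mode sets and discounted fares, and its bid prices are optimal for the ALP. Nevertheless,*

$$\max_{S_4}g_4=2<3\le\max_{Q_4}g_4\qquad\text{and}\qquad V^{\rm AF}=17<18=V^{\rm AFR}.$$

*In particular, the Claim is false.*

*Proof.* The mode sets are nested and the fares discounted by construction. In period 4,

$$g_4(x,u)=2\sum_{l\text{ flexible}}\ \sum_{o\in\mathcal M_l}u_{lo}-2\sum_ix_i.$$

A state with $0,1,2,3$ available resources can serve $0,2,3,3$ flexible products, respectively. The best values of $g_4$ in these states are $0,2,2,0$. The point with all coordinates equal to $1/2$ lies in $Q_4$ and has value $6-3=3$.

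In the reduction, accept $h_t$ in each period $t\le3$. This earns 12 and leaves $y_4=(\frac12,\frac12,\frac12)$. The point with all coordinates $1/2$ then earns 6 in period 4. All demand is served, so $V^{\rm AFR}=18$.

For $t\le3$ we have $g_t=3u_{h_t}\le3$, so (4) gives $V^{\rm AF}\le6+9+2=17$. To attain this bound, use the same $(y_t,q_t)$ for $t\le3$. These points lie in $\operatorname{conv}S_t$, since their only fractional coordinates are capacities of resources that $q_t$ does not use. In period 4, put weight $1/2$ on each of the states $(1,0,0)$ and $(0,1,1)$ and serve every flexible product that can be served. The mean state is $y_4$, and the revenue in this period is $(4+6)/2=5$. Thus $V^{\rm AF}=17$, and (4) is an equality. □

Both maxima of $g_4$ are continuous in the probabilities, so the pricing gap persists if all probabilities are made slightly positive.

The error in the original proof is its first step. That step asserts that an optimal solution remains optimal, on the remaining variables, after the flexible products are deleted. In period 4 of Example 1, deletion leaves the objective $-2\sum_ix_i$, which is maximized only at $x=0$. No optimal solution of the full problem has $x=0$. The two-phase pricing method based on this step accordingly returns 0 instead of 2.

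### 4.3. The Comparison with the Deterministic Bound

Flexible products can also push the reduction above the deterministic linear program, contrary to Sayah's Lemma 5. That program maximizes revenue subject to total capacity and total expected demand. Denote its value by $V^{\rm DLP}$.

**Example 2.** Take three resources of capacity 1 and the modes $\{1,2\}$ and $\{1,3\}$. Each mode has a single-mode product with fare 8, and one flexible product with fare 6 has both modes. In period 1, only the single-mode product on $\{1,2\}$ is requested, with probability $1/2$. In period 2, the flexible product is requested with certainty.

The reduction can earn 4 in period 1, leaving $y_2=(\frac12,\frac12,1)$. It can then earn 6 by assigning $1/2$ to each mode, because (1a) bounds the two assignments separately. The deterministic program sells at most one unit of resource 1, and at most half a unit at fare 8. Hence $V^{\rm AFR}\ge10>7\ge V^{\rm DLP}$.

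## 5. Integrality Property of the Pricing Problem

### 5.1. The Block Graph

Call two resources adjacent if some mode of some product uses both. The connected components of this relation are the *blocks*. Each mode $o$ lies in a single block $B(o)$. We assign the variable $x_i$ to the block of $i$, and the variable $u_{jo}$ to $B(o)$.

**Definition 1.** *The block graph $H$ is the bipartite multigraph whose nodes are the products and the blocks, with one edge $(j,o)$ between $j$ and $B(o)$ for each $o\in\mathcal M_j$. A cycle of $H$ is called odd if it contains an odd number of products. Two parallel edges count as a cycle with one product.*

Example 1 has an odd cycle with three products, and Example 2 has an odd cycle with one. If no product has more than two modes, then $H$ has no odd cycle exactly when the blocks can be split into two groups so that each two-mode product has one mode in each group. This covers, for instance, a choice between a morning and an evening network that share no resource.

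### 5.2. Networks without Odd Cycles

**Theorem 2.** *If $H$ has no odd cycle, then all vertices of $P_t$ and $Q_t$ are integral, for every $t$. Consequently, for all fares, probabilities and bid prices, $g_t$ attains its maximum over either polytope at an integer point, and $V^{\rm AF}=V^{\rm AFR}$.*

*Proof.* Let $R$ be $P_t$ or $Q_t$. Apart from (1b), the constraints of $R$ are integer bounds and inequalities $z_a\le z_b$ between two variables of the same block. Let $L$ be the finite set of integer points that satisfy all constraints of $R$ except possibly (1b). For $z=(x,u)$, put $s_j(z)=\sum_{o\in\mathcal M_j}u_{jo}$.

Let $z$ be a vertex of $R$, and choose an integer $N\ge1$ with $Nz$ integral. The points $\lfloor z+k/N\rfloor$ for $k=0,\dots,N-1$, rounded coordinatewise, have sum $Nz$. They lie in $L$ because each rounding is monotone and fixes the integers. Among all $N$-tuples $(z^1,\dots,z^N)$ in $L$ with sum $Nz$, choose one that minimizes

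$$\sum_k\sum_js_j(z^k)^2.\tag{6}$$

It suffices to show that every $z^k$ satisfies (1b). Then the vertex $z$ is an average of integer points of $R$, so it equals each of them.

Suppose that $s_{j^*}(v)\ge2$ for some product $j^*$ and some member $v$ of the tuple. The average of $s_{j^*}$ over the tuple is at most 1, so another member $w$ has $s_{j^*}(w)=0$.

For each product $j$, group the edges $(j,o)$ whose variables differ in $v$ and $w$ into pairs, leaving at most one unpaired. Regard each pair as a link between its two blocks. A cycle of $r$ links, including a loop when $r=1$, gives a closed trail with $2r$ edges in $H$. This trail splits into cycles of $H$, each of length divisible by 4, so $r$ is even. We can therefore colour the blocks red and blue so that every link joins different colours. Define, coordinatewise,

$$v'=\begin{cases}\max(v,w)&\text{on red blocks,}\\ \min(v,w)&\text{on blue blocks,}\end{cases}\qquad w'=v+w-v'.$$

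Maxima and minima preserve bounds and inequalities $z_a\le z_b$, so $v',w'\in L$. Each pair contributes $+1$ and $-1$ to $s_j(v')-s_j(w')$, and the variables on which $v$ and $w$ agree contribute 0. Hence $|s_j(v')-s_j(w')|\le1$ for every $j$.

Two integers with a given sum have the least sum of squares exactly when they differ by at most 1. Replacing $v,w$ by $v',w'$ therefore keeps the sum $Nz$, does not increase the contribution of any product to (6), and strictly decreases that of $j^*$. This contradicts minimality. The equality of the bounds follows from (3). □

Theorem 2 needs neither nested mode sets nor discounted fares. If all products have one mode, (1b) follows from (1c) and the proof ends with the rounding step. This recovers the equivalence of Tong and Topaloglu (2014).

### 5.3. Networks with an Odd Cycle

**Theorem 3.** *Let the mode sets be nested, let $t\ge2$, and let $C$ be an odd cycle of $H$.*

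*(i) Both $P_t$ and $Q_t$ have a fractional vertex.*

*(ii) Suppose also that every product on $C$ has exactly two modes. Then, for any positive fares, there are probabilities $p_{jt}$ and bid prices $\vartheta_{it}\ge\vartheta_{i,t+1}=0$ such that no integer point maximizes $g_t$ over $P_t$ or over $Q_t$.*

*Proof.* Let $C$ contain $r$ products and $r$ blocks. Let $\mathcal J_C$ be the set of single-mode products whose modes lie in these blocks. For each edge $(l,o)$ of $C$, fix a resource $i(o)\in\mathcal I_o$. Define

$$\Phi=\sum_{h\in\mathcal J_C}\sum_{i\in\mathcal I_{o_h}}(u_h-x_i)+\sum_{(l,o)\in C}(u_{lo}-x_{i(o)})+\sum_{l\text{ on }C}\Big(\sum_{o:\,(l,o)\in C}u_{lo}-1\Big).$$

Every term in parentheses is nonpositive on $P_t$. Give the value $1/2$ to $x_i$ for all $i$ in the blocks of $C$, to $u_h$ for $h\in\mathcal J_C$, and to $u_{lo}$ for $(l,o)\in C$. Set all other variables to 0. This point lies in $Q_t$ and has $\Phi=0$. So $\Phi$ has maximum 0 over both polytopes.

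Suppose that an integer point attains this maximum, so that every term vanishes. By nestedness, each mode in a block of $C$ is $o_h$ for some $h\in\mathcal J_C$. The first sum thus makes $x$ constant on each of these blocks. Denote the constants by $\xi_1,\dots,\xi_r$ in cyclic order, with $\xi_{r+1}=\xi_1$. The other two sums give $\xi_k+\xi_{k+1}=1$ for all $k$. Adding these equations yields $2\sum_k\xi_k=r$, which is impossible for odd $r$. This proves (i).

Under the assumption of (ii), collecting terms gives

$$\Phi+r=\sum_j\alpha_j\sum_{o\in\mathcal M_j}u_{jo}-\sum_i\beta_ix_i$$

with all $\beta_i\ge0$. Here $\alpha_h=|\mathcal I_{o_h}|$ for $h\in\mathcal J_C$, $\alpha_l=2$ for $l$ on $C$, and $\alpha_j=0$ otherwise. Put $p_{jt}=\varepsilon\alpha_j/f_j$, $\vartheta_{it}=\varepsilon\beta_i$ and $\vartheta_{i,t+1}=0$, with $\varepsilon>0$ chosen so that $\sum_jp_{jt}=1$. Then $g_t=\varepsilon(\Phi+r)$, and (ii) follows. □

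Theorems 2 and 3 together determine when the Claim holds for two-mode products.

**Corollary 1.** *Fix nested mode sets with at most two modes per product, positive discounted fares, and a period $t\ge2$. The conclusion of the Claim holds for all probabilities and bid prices if and only if $H$ has no odd cycle.*

## 6. Conclusion

Nested mode sets and discounted fares guarantee neither integrality of the pricing problem nor equality of the ALP and its reduction. Both properties hold when the block graph has no odd cycle. For nested mode sets and $t\ge2$, this condition characterizes integrality of the pricing polytopes.

The condition is restrictive. In a hub-and-spoke network with at least three spokes and all connecting itineraries on sale, the legs form one block, and any flexible product creates an odd cycle. Sayah's flexible-product experiments use networks of this kind, so Theorem 2 does not account for the near equality of the bounds reported there. We have not determined which odd cycles can separate $V^{\rm AF}$ from $V^{\rm AFR}$, nor which ones a pricing objective can detect when products have three or more modes.

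## References

Adelman, D. (2007). Dynamic bid prices in revenue management. *Operations Research*, **55**(4), 647–661.

Baïou, M. and Barahona, F. (2006). On the integrality of the uncapacitated facility location polytope. IBM Research Report RC24101.

Berge, C. (1972). Balanced matrices. *Mathematical Programming*, **2**, 19–31.

Bertsimas, D., Teo, C., and Vohra, R. (1999). On dependent randomized rounding algorithms. *Operations Research Letters*, **24**, 105–114.

de Werra, D. (1971). Equitable colorations of graphs. *Revue française d'informatique et de recherche opérationnelle, Série rouge*, **5**(R3), 3–8.

Gallego, G. and Phillips, R. (2004). Revenue management of flexible products. *Manufacturing and Service Operations Management*, **6**(4), 321–337.

Sayah, D. (2015). Approximate linear programming in network revenue management with multiple modes. Discussion Paper 1518, Gutenberg School of Management and Economics, Johannes Gutenberg University Mainz.

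Tong, C. and Topaloglu, H. (2014). On the approximate linear programming approach for network revenue management problems. *INFORMS Journal on Computing*, **26**(1), 121–134.

Vossen, T. W. M. and Zhang, D. (2015). Reductions of approximate linear programs for network revenue management. *Operations Research*, **63**(6), 1352–1371.
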